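# The largest invasion probability of frequency-dependent Moran processes on graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the birth-death (BD) and death-birth (DB) Moran processes on graphs with $N$ vertices. Death is neutral, and the birth fitness of a mutant depends continuously on the mutant frequency in the whole population, as in the study of the star by da Silva and Souza. We ask how large a graph can make the fixation probability of one uniformly placed mutant.

Write the fitness as $e^{\psi}$ or, under weak selection, as $1+\psi/N$. Let $s$ be the infimum of $a+b$ over the frequencies with $\psi(a)+\psi(b)>0$, capped at $1$. If $s=1$, no graph gives more than $1/N$. If $s<1$, suitable weighted undirected graphs keep the probability bounded away from zero. For nondecreasing $\psi$, its supremum over weighted undirected graphs tends to $1-s$ for BD and, when $s>0$, to $(1-s)/2$ for DB. In a coordination game with unstable equilibrium $x^*<1/2$, the BD limit is $1-2x^*$, although the mutant is at a disadvantage when rare. On unweighted undirected graphs, the probability tends to zero whenever $s>0$.

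## 1 Introduction

### 1.1 Background

The process of Moran (1958) describes two types competing in a well-mixed population of fixed size. Lieberman, Hauert and Nowak (2005) placed the population on a graph. They observed that the graph can change the invasion probability, that is, the probability that a single mutant fixes. For a constant fitness $r>1$ and BD updating, a large star raises it from $1-1/r$ to $1-1/r^2$; see also Broom and Rychtář (2008).

Later work looked for the best structures. For constant $r>1$, the BD invasion probability can tend to one on directed graphs (Galanis et al., 2017), on unweighted undirected graphs (Giakkoupis, 2016; Goldberg et al., 2019), and on many graphs with weights and loops (Pavlogiannis et al., 2018). For DB on graphs without loops, it is at most $r/(r+1)$ (Tkadlec et al., 2020). Limited DB amplification was obtained by Allen et al. (2020) and Svoboda et al. (2024). In all these constructions the mutant has an advantage from the start.

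When fitness depends on frequency, a mutant may first have to cross a barrier. In a coordination game, it is the fitter type only above a frequency $x^*$. In a large well-mixed population under weak selection, its invasion probability exceeds $1/N$ when $x^*<1/3$ and falls below it when $x^*>1/3$. This is the one-third law of Nowak et al. (2004); see Chalub and Souza (2016) for general fitness functions. On graphs, Ohtsuki, Pacheco and Nowak (2007) treat separate regular graphs for interaction and replacement, and Allen et al. (2017) treat arbitrary graphs to first order in selection. Chowdhury (2026) studies weighted networks for the invasion of cooperators.

Da Silva and Souza (2022) let the fitness on a graph be a general smooth function of the overall mutant frequency. They approximate the fixation probability on the star and find that it amplifies selection in some games and suppresses it in others. Their model suggests a question that we have not found in the literature: *for a given frequency-dependent fitness, how large can a population structure make the invasion probability?*

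We study this question for selection on birth. For every continuous fitness, we decide whether weighted graphs can keep the invasion probability bounded away from zero. For nondecreasing fitness, we find its optimal limit under BD, and also under DB when there is a barrier. The answer depends on the fitness at two frequencies at once. We also prove that unweighted undirected graphs cannot carry a mutant across a barrier with positive limiting probability.

### 1.2 Outline

Section 2 defines the processes. Section 3 identifies a candidate for the optimum and states the results. Section 4 applies them to two-player games, and Section 5 discusses what remains open. Appendices A, B and C prove the upper bounds, the lower bounds and the result on unweighted graphs.

### 1.3 On the notation

A configuration is identified with its set $S$ of mutant vertices. Unless another limit is indicated, asymptotic notation refers to $N\to\infty$ and is uniform over configurations. A statement without a superscript BD or DB applies to both processes.

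## 2 Evolutionary dynamics on weighted graphs

### 2.1 Preliminaries

A *graph* $G$ consists of a set $V$ of $N$ vertices and weights $w_{ij}\ge0$, with $w_{ii}=0$. We assume that it is strongly connected. It is *undirected* if $w_{ij}=w_{ji}$, and *unweighted* if all weights are $0$ or $1$.

Residents have fitness $1$. When there are $k$ mutants, each has fitness $\varphi(k/N)>0$. We fix a continuous function $\psi:[0,1]\to\mathbb R$ and intensities $1/N\le\delta_N\le1$, and take either

$$\varphi=e^{\delta_N\psi},\qquad\text{or}\qquad \varphi=1+\delta_N\psi\ \text{ with }\ \delta_N\to0 .$$

The first form includes every fixed positive continuous fitness. The second includes the weak-selection regime $1+\psi/N$ of da Silva and Souza, with $\psi_1=\psi$ and $\psi_2=0$ in their notation. We use only that

$$\log\varphi\le\delta_N\psi,\qquad \delta_N^{-1}\log\varphi\to\psi\ \text{ uniformly}. \tag{1}$$

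### 2.2 The BD and DB processes

In a BD step, a vertex $i$ is chosen with probability proportional to its fitness. Its offspring replaces $j$ with probability $p_{ij}=w_{ij}/\sum_kw_{ik}$. In a DB step, a uniformly chosen vertex $j$ dies. It is replaced by an offspring of $i$ with probability proportional to $w_{ij}$ times the fitness of $i$. Fitness is evaluated before the step.

We also use continuous time. Under BD each vertex then reproduces at a rate equal to its fitness, and under DB each vertex dies at rate one. Multiplying all rates out of a configuration by a common positive factor does not change fixation probabilities.

The *invasion probability* $\Phi(G)$ is the fixation probability of one mutant placed at a uniformly chosen vertex. We study

$$\Phi_N=\sup\{\Phi(G):\ G\text{ is a weighted undirected graph on }N\text{ vertices}\}.$$

## 3 Finding the largest invasion probability

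### 3.1 A candidate suggested by the star

This subsection motivates the results and is not part of their proofs. Under BD, a mutant leaf of the star passes its type to another leaf in two births. The first occurs while the center is resident and the second while it is mutant. The effective fitness is the product of two values of $\varphi$, which explains the coefficient $2$ in the equation $f''+2\psi f'=0$ of da Silva and Souza.

On the star, these two values are taken at almost the same frequency. Suppose instead that one vertex is copied rapidly by a fraction $a$ of the population, and another by a fraction $b$. When the two vertices disagree and the rest is resident, the mutant frequency is $a$ or $b$, according to which of them is mutant. If most selection occurs during these disagreements, the relevant product is $\varphi(a)\varphi(b)$. The copying vertices are useless as starting points, which leaves a fraction $1-a-b$.

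We therefore define

$$s=\inf\{a+b:\ a,b\ge0,\ a+b\le1,\ \psi(a)+\psi(b)>0\}, \tag{2}$$

with $s=1$ if the set is empty. We say that there is a *barrier* if $s>0$. This holds whenever $\psi(0)<0$. If $s>0$, continuity gives

$$\psi(a)+\psi(b)\le0\qquad\text{whenever }a+b\le s. \tag{3}$$

### 3.2 Upper and lower bounds

No graph, directed or undirected, improves on the candidate $1-s$.

**Theorem 1.** *Suppose $s>0$, and let $G$ be any graph on $N$ vertices.*

*i) For both processes, $\Phi(G)\le1-s+2/N$. If $s=1$, then $\Phi(G)\le1/N$.*

*ii) $\Phi^{DB}(G)\le\frac12(1-s)+CN^{-1/3}$, where $C$ depends only on $s$.*

For the lower bound, the mutant must also keep an advantage as it spreads. Call $t>0$ *admissible* if there are $a,b\ge0$ with $a+b+t\le1$ such that $\Gamma(y)=\psi(a+y)+\psi(b+y)$ satisfies

$$\Gamma(0)>0,\qquad \int_0^y\Gamma(z)\,dz>0\quad\text{for }0<y\le t. \tag{4}$$

Let $\tau$ be the supremum of the admissible values, with $\tau=0$ if there are none.

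**Theorem 2.** *We have $\liminf_N\Phi_N^{BD}\ge\tau$ and $\liminf_N\Phi_N^{DB}\ge\tau/2$.*

These bounds are proved in Appendices A and B. Together they give the main result.

**Theorem 3.** *Let $\psi$ be continuous.*

*i) If $s=1$, then $\Phi_N\le1/N$. If $s<1$, then $\liminf_N\Phi_N>0$.*

*ii) If $\psi$ is nondecreasing, then*

$$\lim_{N\to\infty}\Phi_N^{BD}=1-s .$$

*iii) If $\psi$ is nondecreasing and $s>0$, then*

$$\lim_{N\to\infty}\Phi_N^{DB}=\frac{1-s}{2}.$$

*Proof.* If $s<1$, there are $a,b$ with $\psi(a)+\psi(b)>0$ and with $a+b<1$ arbitrarily close to $s$. By continuity, every small $t>0$ is admissible, so $\tau>0$. If $\psi$ is nondecreasing, then $t=1-a-b$ is admissible, so $\tau\ge1-s$. Now apply Theorems 1 and 2. When $s=0$, the upper bound in (ii) is trivial. ∎

**Remark 1.** For a given $\psi$, these limits do not depend on the intensity $\delta_N$. The assumption $s>0$ in (iii) cannot be dropped, since a constant fitness $r>2$ gives the limit $1-1/r>1/2$ on the complete graph. For a fixed fitness that exceeds $1$ everywhere, (ii) already follows from the amplifiers cited in Section 1.1.

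### 3.3 Comparing with unweighted graphs

For constant $r>1$, unweighted undirected graphs attain the optimal BD limit. In the presence of a barrier, their limit is zero.

**Theorem 4.** *If $s>0$, then for both processes the maximum of $\Phi(G)$ over unweighted undirected graphs on $N$ vertices tends to zero.*

The proof is in Appendix C.

## 4 Fitness functions from two-player games

A two-player game gives $\psi(x)=\gamma(x-x^*)$, and hence $\psi(a)+\psi(b)=\gamma(a+b-2x^*)$.

In a **coordination game**, $\gamma>0$ and $0<x^*<1$, so $s=\min(2x^*,1)$. For $x^*<1/2$, Theorem 3 gives

$$\Phi_N^{BD}\to1-2x^*,\qquad \Phi_N^{DB}\to\tfrac12-x^*.$$

For $x^*\ge1/2$, every graph has $\Phi(G)\le1/N$. Thus weighted graphs can move the threshold of the one-third law to one half, the threshold of risk dominance, and no graph can move it further.

For example, take $x^*=2/5$ and $\varphi=1+\psi/N$. The invasion probability on the complete graph is of order $1/N$. The optimal limits are $1/5$ for BD and $1/10$ for DB.

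If the resident **dominates**, then $s=1$. If the mutant dominates, then $\tau=1$.

In a **coexistence game**, $\gamma<0$ and $0<x^*<1$. Taking $a=b=0$ in (4) gives $\tau\ge\min(2x^*,1)$. Hence $\Phi_N^{BD}\to1$ when $x^*\ge1/2$. For $x^*<1/2$ we obtain only the lower bound $2x^*$.

For nonlinear fitness, the two optimal frequencies can be far apart. If $\psi(x)=x^2-\kappa$ with $0<\kappa<1/2$, then $s=\sqrt{2\kappa}$, approached with $b=0$. For $\kappa=9/25$, the mutant is less fit at every frequency below $3/5$, and $\int_0^1\psi<0$. Nevertheless, $\Phi_N^{BD}\to1-3\sqrt2/5\approx0.15$.

## 5 Discussion

A disadvantage at low frequency need not prevent invasion when fitness depends on the whole population. A graph can let a rare type occupy many vertices temporarily, so that selection acts at a frequency where that type does well. The resident has access to the same mechanism. This is why two frequencies appear in (2), and why their sum is the cost.

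The graphs of Theorem 2 depend on the fitness function and have very unequal weights. We give no bound on their weights or fixation times. The upper bounds, on the other hand, need no symmetry or separation of time scales.

When $\psi$ is not monotone, the BD bounds $\tau$ and $1-s$ may differ, and we have not determined the optimum between them. We also do not know the rate of decay in Theorem 4, and we have not treated selection on death.

## Appendix A. Proof of Theorem 1

Give each individual a different label at time zero, and let offspring inherit labels. The vertices carrying one label form a *family*. We assign each living family $F$ a fitness $g(F)>0$, determined by the current state, and update by BD or DB. In the cases below the state space is finite, and one family eventually occupies $V$.

With $g\equiv1$, this is the classical proof that the neutral invasion probability is $1/N$. We choose $g$ so that many families at once do at least as well as a mutant. Put

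$$\bar\varphi(k)=\max_{0\le l\le k}\varphi(l/N).$$

The next lemma adapts the usual monotone coupling; see Díaz et al. (2016) for constant fitness.

**Lemma 1.** *Let $F$ be the family founded at $v$. The fixation probability of a mutant started at $v$ is at most the probability that, before $F$ dies out, either $F=V$ or the following condition fails:*

$$g(F)\ge\bar\varphi(|F|)\,g(F')\quad\text{for every living family }F'\ne F. \tag{5}$$

*Proof.* We couple the mutant set $S$, started at $\{v\}$, so that $S\subseteq F$ until one of these events occurs. If $F$ dies out first, so does $S$.

Let $\lambda$ be the largest fitness of the other living families. If $S\subseteq F$ and (5) holds, then $\lambda\varphi\le g(F)$, where $\varphi=\varphi(|S|/N)$. It suffices to check two inequalities between rates:

- a vertex $j\notin F$ enters $F$ at least as fast as it enters $S$;
- a vertex $j\in S$ leaves $S$ at least as fast as it leaves $F$.

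Each slower event can then be matched with the faster one, and all other changes preserve the inclusion.

For BD, run the mutant process at speed $\lambda$. The two inequalities are

$$\lambda\varphi\sum_{i\in S}p_{ij}\le g(F)\sum_{i\in F}p_{ij},\qquad \sum_{F'\ne F}g(F')\sum_{i\in F'}p_{ij}\le\lambda\sum_{i\notin S}p_{ij}.$$

For DB, write $w(X)=\sum_{i\in X}w_{ij}$. A vacancy at $j$ is filled from $F$ with probability at least

$$\frac{g(F)w(F)}{g(F)w(F)+\lambda w(V\setminus F)}\ \ge\ \frac{\varphi\,w(S)}{\varphi\,w(S)+w(V\setminus S)}.$$

The right side is the probability that it is filled from $S$. This gives both inequalities. ∎

*Proof of Theorem 1(i).* Let $K=\lfloor sN\rfloor$. By (1) and (3),

$$\bar\varphi(k)\bar\varphi(l)\le1\qquad\text{whenever }k+l\le K. \tag{6}$$

Initially every family is *active*. At time zero and after each step, repeat the following as long as possible: if two living active families have more than $K$ members together, *retire* the larger one. Choices and ties are settled by the labels. Retirement is permanent and is recorded in the state. A retired family stays in the population. Set

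$$g(F)=\begin{cases}\max\{1,\bar\varphi(|F|)\},&F\text{ active},\\ 1,&F\text{ retired}.\end{cases}$$

Every living active family $F$ satisfies (5). This is immediate if $g(F')=1$. Otherwise $F'$ is active and $g(F')=\bar\varphi(|F'|)$. Since $|F|+|F'|\le K$, (6) bounds the right side of (5) by $1\le g(F)$.

Let $W$ be the number of families that are ever retired or that take over $V$. Summing Lemma 1 over $v$ gives

$$N\Phi(G)\le\mathbb E W. \tag{7}$$

If no family is ever retired, then $W=1$. Otherwise, at the first retirement two families occupy at least $K+1$ vertices. At most $N-K+1$ families are then alive, and they include every family counted by $W$. In both cases $W\le N-K+1$. This is at most $(1-s)N+2$, and it equals $1$ when $s=1$. ∎

*Proof of Theorem 1(ii).* We improve the bound on $W$, working in discrete time. We may assume that $N$ is large. Let $L=\lceil N^{2/3}\rceil$, and divide time into blocks of $L$ consecutive states. Call a family with one member a *singleton*. Call a block *crowded* if each of its states has at least $L$ singletons.

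There are no loops, so a singleton disappears whenever its vertex is chosen to die. A step from a state with at least $L$ singletons therefore destroys a family with probability at least $L/N$. Fewer than $N$ families are destroyed in total, so the expected number of such steps is at most $N^2/L$. The expected number of crowded blocks is thus at most $N^2/L^2\le L$.

A family has more than $sN/2$ members when it is retired. At the beginning of that block it had more than $sN/2-L\ge sN/4$ members. Hence at most $4/s$ families are retired in one block, and the expected number retired in crowded blocks is at most $4L/s$.

The number of singletons changes by at most two in a step. It is therefore at most $3L$ throughout any block that is not crowded. Consider the first retirement in such a block, if there is one. At that moment two families occupy more than $sN$ vertices, and all but $3L$ of the other living families have at least two members. So at most $2+3L+(1-s)N/2$ families are alive. Every family counted by $W$ is among them or was retired earlier, in a crowded block.

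If there is no such retirement, $W$ exceeds the number retired in crowded blocks by at most one. Consequently

$$\mathbb EW\le\frac{(1-s)N}{2}+\Big(3+\frac4s\Big)L+2,$$

and (7) completes the proof. ∎

## Appendix B. Proof of Theorem 2

We first show that weighted undirected graphs can reproduce arbitrary rates on a tree. We then construct a suitable tree.

Slow leaves attached to a fast hub are a common feature of amplifiers. Weights are used to separate time scales by Pavlogiannis et al. (2018) and Svoboda et al. (2024), among others. The strongly linked pairs used below for DB occur in the fan graphs of Allen et al. (2020).

### B.1 Separating time scales

We use a standard averaging principle; see Yin and Zhang (2013) for the general theory. Consider generators

$$Q_\varepsilon=Q_0+\varepsilon Q_1+o(\varepsilon),\qquad\varepsilon\to0,$$

on a fixed finite set, with two absorbing states called extinction and fixation. For a closed communicating class $C$ of $Q_0$, let $\mu_C$ be its stationary law. Let $\alpha(S,C)$ be the probability that the $Q_0$-chain started at $S$ ends in $C$. The *averaged chain* jumps from $C$ to $C'\ne C$ at rate

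$$\sum_{S\in C}\sum_{S'}\mu_C(S)\,Q_1(S,S')\,\alpha(S',C').$$

**Lemma 2.** *Suppose that the averaged chain almost surely reaches extinction or fixation, and let $\bar H$ be its fixation probability. Then the fixation probability $H_\varepsilon(S)$ for $Q_\varepsilon$ tends to $\sum_C\alpha(S,C)\bar H(C)$.*

*Proof.* Let $H$ be a limit point of $H_\varepsilon$. Since $Q_\varepsilon H_\varepsilon=0$, we have $Q_0H=0$. Thus $H$ has a constant value $H(C)$ on each closed class, and $H(S)=\sum_C\alpha(S,C)H(C)$.

Multiply $Q_\varepsilon H_\varepsilon=0$ on the left by $\mu_C/\varepsilon$. Since $\mu_CQ_0=0$, the limit gives $\mu_CQ_1H=0$. So $C\mapsto H(C)$ is harmonic for the averaged chain, with boundary values $0$ and $1$. It must equal $\bar H$. ∎

### B.2 From trees to undirected graphs

A *network* on a finite set $T$ consists of rates $q_{ij}\ge0$ and a fitness $r(S)>0$ for each $S\subseteq T$. In configuration $S$, a mutant $i$ converts a resident $j$ at rate $r(S)q_{ij}$, and a resident $i$ converts a mutant $j$ at rate $q_{ij}$. It is a *tree network* if the pairs with $q_{ij}>0$ are exactly the two directions of the edges of a spanning tree. Write $H(S)$ for its fixation probability.

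For BD, set $M=N-2$ and $c=1$. For DB, set $M=\lfloor N/2\rfloor$ and $c=2$. Let $T$ have $M$ vertices, one of which is marked $i_0$.

**Proposition 1.** *There is a fitness $r$ on $T$, depending only on $|S|$ and on whether $i_0\in S$, such that*

$$\log r(S)=c\,\delta_N\big(\psi(|S|/M)+o(1)\big), \tag{8}$$

*and such that every tree network on $T$ with this fitness satisfies*

$$\Phi_N\ge\frac1N\sum_{i\in T}H(\{i\}). \tag{9}$$

*Proof.* A tree has no cycles, so there are numbers $\pi_i>0$ with $\pi_iq_{ij}=\pi_jq_{ji}$ for all $i,j$.

*The BD process.* Add two vertices $z,z'$. For small $\varepsilon$, define symmetric weights by

$$w_{ij}=\varepsilon\pi_iq_{ij},\qquad w_{iz}=\pi_i\Big(1-\varepsilon\sum_jq_{ij}\Big),\qquad w_{zz'}=\varepsilon^{-2}\qquad(i,j\in T).$$

Then $p_{ij}=\varepsilon q_{ij}$ and $p_{zi}=O(\varepsilon^2)$.

Under $Q_0$, the configuration $S\subseteq T$ is frozen. All vertices of $T$ send their offspring to $z$, while $z$ and $z'$ replace each other. For each $S$, the chain on the types of $z,z'$ has exactly one closed class. Its stationary law depends only on $|S|$, and not on the rates $q_{ij}$.

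The averaged chain is therefore the tree network in which $r(S)$ is the stationary mean of the mutant fitness. This is an average of $\varphi(k/N)$ over $|S|\le k\le|S|+2$. So (8) follows from (1) and the uniform continuity of $\psi$, and Lemma 2 gives (9).

*The DB process.* Give each $j\in T$ a partner $j'$, and define symmetric weights by

$$w_{jj'}=1/\pi_j,\qquad w_{ij}=\varepsilon q_{ij}/\pi_j\qquad(i,j\in T).$$

If $N$ is odd, join one more vertex to $i_0$ with weight $\varepsilon^2$.

Under $Q_0$, partners copy each other at rate one, and the extra vertex copies $i_0$. A mixed pair becomes mutant with probability $1/2$. The closed classes are single configurations, indexed by the set $S\subseteq T$ of mutant pairs. Let $\varphi_S$ be the mutant fitness in that configuration. It has $2|S|$ mutants, plus one if $N$ is odd and $i_0\in S$.

To first order, a mutant $i$ replaces a resident $j$ at rate $\varepsilon q_{ij}\varphi_S$, and a resident $i$ replaces a mutant $j$ at rate $\varepsilon q_{ij}/\varphi_S$. The averaged rates are thus $q_{ij}\varphi_S/2$ and $q_{ij}/(2\varphi_S)$. Multiplying them by $2\varphi_S$ gives the tree network with $r(S)=\varphi_S^2$, which satisfies (8).

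By Lemma 2, a mutant started at either $i$ or $i'$ fixes with probability tending to $H(\{i\})/2$. This gives (9). ∎

### B.3 The effective fitness of a hub

In this subsection the vertex set is fixed and the fitness $r$ is any positive function of the configuration.

A *hub* is a set $U$ of vertices, with the rates of a tree network on $U$ and a distinguished vertex $p$, its *port*. Freeze the vertices outside $U$, with mutants on the set $\xi$. Let $u^+(\xi)$ be the probability that one mutant at $p$ takes over an otherwise resident hub. Let $u^-(\xi)$ be the probability that one resident at $p$ takes over an otherwise mutant hub. Both are positive. Define

$$\Omega_U(\xi)=r(\xi)\,r(\xi\cup U)\,\frac{u^+(\xi)}{u^-(\xi)}.$$

For a single vertex, $u^\pm=1$, and $\Omega_U$ is the product of two fitness values described in Section 3.1.

**Lemma 3.** *Let $R$ be a set of $n\ge2$ vertices outside a hub $U$, and let $\lambda_i>0$ for $i\in R$. Attach these vertices to the port with rates*

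$$q_{ip}=\varepsilon,\qquad q_{pi}=\varepsilon\varepsilon'\lambda_i .$$

*Freeze the configuration $\xi$ outside $U\cup R$. Start with $U$ of a single type and with mutants on $X\subseteq R$. As $\varepsilon\to0$ and then $\varepsilon'\to0$, the probability that mutants take over $U\cup R$ tends to the fixation probability of the following chain on subsets of $R$:*

$$\begin{aligned}&i\notin X\text{ is added at rate }\lambda_i\,|X|\,\Omega_U(\xi\cup X),\\ &i\in X\text{ is removed at rate }\lambda_i\,(n-|X|).\end{aligned} \tag{10}$$

*Proof.* Apply Lemma 2 as $\varepsilon\to0$. In the averaged chain the hub has a single type. It turns mutant at rate $\beta^+$ and resident at rate $\beta^-$, where

$$\beta^+=|X|\,r(\xi\cup X)\,u^+(\xi\cup X),\qquad \beta^-=(n-|X|)\,u^-(\xi\cup X).$$

A mutant hub converts a resident $i$ at rate $\varepsilon'\lambda_i\,r(\xi\cup X\cup U)$. A resident hub converts a mutant $i$ at rate $\varepsilon'\lambda_i$.

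Apply Lemma 2 again as $\varepsilon'\to0$. For fixed $X$, the hub is mutant with stationary probability $\beta^+/(\beta^++\beta^-)$. So $i$ is added and removed at the respective rates

$$\frac{\lambda_i\,r(\xi\cup X\cup U)\,\beta^+}{\beta^++\beta^-},\qquad \frac{\lambda_i\,\beta^-}{\beta^++\beta^-}.$$

Multiplying both by $(\beta^++\beta^-)/u^-(\xi\cup X)$ gives (10). Both averaged chains are almost surely absorbed at extinction or fixation, as Lemma 2 requires. ∎

The next lemma is the main step. Adding two vertices multiplies the effective fitnesses of the two configurations in which those vertices disagree.

**Lemma 4.** *Let $v,v'$ lie outside a hub $U$, and let $\eta>0$. There are rates that make $U'=U\cup\{v,v'\}$ a hub with port $v$ such that, for every configuration $\xi$ outside $U'$,*

$$\left|\log\frac{\Omega_{U'}(\xi)}{r(\xi)\,r(\xi\cup U')\,\Omega_U(\xi\cup\{v\})\,\Omega_U(\xi\cup\{v'\})}\right|\le\eta .$$

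*Proof.* Use Lemma 3 with $R=\{v,v'\}$, $\lambda_v=1$ and $\lambda_{v'}=\lambda$. Write $\omega=\Omega_U(\xi\cup\{v\})$ and $\omega'=\Omega_U(\xi\cup\{v'\})$.

A single mutant at the new port corresponds to $X=\{v\}$. A single resident there corresponds to $X=\{v'\}$. By (10), the takeover probabilities $u^+$ and $u^-$ of $U'$ tend to

$$\frac{\lambda\omega}{1+\lambda\omega}\qquad\text{and}\qquad\frac{\lambda}{\lambda+\omega'}.$$

The ratio of these limits tends to $\omega\omega'$ as $\lambda\to0$. There are finitely many $\xi$, so we can choose $\lambda$, then $\varepsilon'$, then $\varepsilon$, small enough for all of them. ∎

### B.4 The construction

*Proof of Theorem 2.* Fix an admissible $t$, with $a$, $b$ and $\Gamma$ as in (4). Take $T$ and $r$ from Proposition 1, and let $m=\lceil2\log_2N\rceil$. For large $N$, partition $T$ into:

- a set $U$ of $2m+3$ vertices, containing $i_0$ and two other distinguished vertices $v,v'$;
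- a set $R$ of $n=\lfloor tM\rfloor-2m-3$ vertices;
- sets $D$ and $D'$ of $\lfloor aM\rfloor$ and $\lfloor bM\rfloor$ vertices;
- the set $Z$ of remaining vertices, which may be empty.

For $S\subseteq U\cup R$, obtain $S^+$ from $S$ by adding $D$ if $v\in S$, and adding $D'$ if $v'\in S$. Put $r_0(S)=r(S^+)$.

*Step 1: reduction to $U\cup R$.* Take any tree network on $U\cup R$ with fitness $r_0$. We extend it to a tree network on $T$ with fitness $r$. Multiply its rates by $\varepsilon$. Give rate $1$ to the edges from $v$ to $D$ and from $v'$ to $D'$. Give rate $\varepsilon'$ to the edges from $i_0$ to $Z$. Give rate $\varepsilon''$ to the reverses of all these new edges.

Start with one mutant in $R$, and apply Lemma 2 three times.

1. As $\varepsilon''\to0$, the reverse edges disappear. The resulting chain still reaches extinction or fixation almost surely.
2. As $\varepsilon'\to0$, the set $Z$ stays resident until $T\setminus Z$ has a single type, and then adopts that type.
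3. As $\varepsilon\to0$, the sets $D$ and $D'$ copy $v$ and $v'$ instantly. The averaged chain is the given network with fitness $r_0$.

So the fixation probabilities from the vertices of $R$ can be approximated arbitrarily well on $T$. It suffices to construct a network on $U\cup R$ with fitness $r_0$.

*Step 2: the hub.* Start from $U_0=\{i_0\}$, and apply Lemma 4 repeatedly with $\eta=\delta_N/N$. After $m$ applications we obtain a hub on $U_m=U\setminus\{v,v'\}$. One more application, with $v,v'$, gives the hub $U$.

Put $e_0=2$ and $e_{l+1}=2e_l+2$, so that $e_l=2^{l+2}-2$. By induction, $\log\Omega_{U_l}(\xi)$ is within $e_l\eta$ of a sum of $e_l$ terms $\log r_0(S)$, each with $S\setminus U_l=\xi$.

Let $X\subseteq R$ have $k$ elements. In every term for $\Omega_{U_m}(X\cup\{v\})$,

$$|S^+|/M=a+k/M+O(m/M).$$

The same holds for $\Omega_{U_m}(X\cup\{v'\})$ with $b$ in place of $a$. The last application of Lemma 4 adds only $O(\delta_N)$ to the sum of these two logarithms. By (8) and uniform continuity,

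$$\log\Omega_U(X)=\Lambda\big(\Gamma(k/M)+o(1)\big),\qquad \Lambda=c\,\delta_Ne_m\ge N, \tag{11}$$

uniformly in $X$. Since $r_0$ is invariant under permutations of $R$, the value $\Omega_U(X)=\Omega_k$ depends only on $k$.

*Step 3: the leaves.* Attach $R$ to the hub as in Lemma 3, with all $\lambda_i=1$. In the chain (10), the number $k$ of mutants increases at rate $k(n-k)\Omega_k$ and decreases at rate $k(n-k)$. Its fixation probability from $k=1$ is

$$\Big(1+\sum_{k=1}^{n-1}\prod_{l=1}^k\Omega_l^{-1}\Big)^{-1}. \tag{12}$$

By (4), the function $y^{-1}\int_0^y\Gamma$ extends to a positive continuous function on $[0,t]$. Let $\theta>0$ be its minimum. Comparing the sum with an integral, (11) gives

$$\sum_{l=1}^k\log\Omega_l\ge\Lambda k\,(\theta-o(1))\ge Nk\theta/2$$

for all $k<n$, once $N$ is large. Hence (12) tends to one.

For each $N$, choose the rates in Steps 1 and 3 so that the approximation errors are at most $1/N$. Then (9) gives $\Phi_N\ge(1-o(1))\,n/N$. Since $n/N\to t/c$, letting $t$ approach $\tau$ proves the theorem. ∎

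## Appendix C. Proof of Theorem 4

Put $x=s/2$. By (1) and (3), $\varphi\le1$ on $[0,x]$. Run the family process of Appendix A with $g\equiv1$, in continuous time, so that events occur at total rate $N$. Call a family *large* when it has at least $xN$ members.

By Lemma 1, $N\Phi(G)$ is at most the expected number of families that ever become large. We show that this number is $o(N)$, uniformly over unweighted undirected graphs. Each event adds at most one member to one family, so for large $N$

$$\mathbb E\,\#\{\text{families that become large by time }t\}\le 2t/x. \tag{13}$$

Let $d_i$ be the degree of $i$. Put $\nu_i=1/d_i$ for BD and $\nu_i=d_i/N$ for DB. Then $\nu(F)=\sum_{i\in F}\nu_i$ is a martingale, because the expected gain and loss cancel on each edge leaving $F$ (Antal, Redner and Sood, 2006). Since $1/N\le\nu_i\le1$, it starts at a value at most $1$, and it is at least $x$ when $F$ is large.

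Fix an integer $m\ge2$. For each family, let $\sigma$ be the first time at which $\nu(F)>m$. Optional stopping gives $\mathbb P(\sigma<\infty)\le1/m$. Call $F$ *exposed* at time $t$ if

$$t<\sigma,\qquad |F|\le m,\qquad \nu(F)\ge1/m.$$

Constants below may depend on $m$ and $x$, but not on the graph.

**Lemma 5.** *For large $N$, the expected total time for which a family is exposed is at most $C$ under DB, and at most $CN$ under BD.*

*Proof.* Call $i$ *valuable* if $\nu_i\ge m^{-2}$. An exposed family has a valuable member.

The martingale $\nu(F)$ stopped at $\sigma$ lies in $[0,m+1]$ and has mean at most one. The expected sum of its squared jumps is therefore at most $m+1$. So the expected number of times that $F$ loses a valuable vertex before $\sigma$ is at most $J=m^4(m+1)$.

Under DB, a valuable vertex has degree at least $N/m^2\ge2m$. An exposed family loses it at rate at least $1/2$. The expected exposure time is thus at most $2J$.

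Under BD, there are two kinds of exposed states. In the first kind, some valuable member has a neighbour outside $F$. That member is lost at rate at least $1/N$, so the expected time in these states is at most $JN$.

In the second kind, no valuable member has an outside neighbour. Follow a path from a valuable member until it first leaves $F$. Its last vertex in $F$ is not valuable. We thus find adjacent members $i,j$ of $F$ with $i$ valuable and $d_j>m^2\ge2m$. Fix one such pair for each state.

At least $d_j/2$ neighbours of $j$ lie outside $F$, so $j$ is lost at rate at least $d_j/(2N)$. Say that this loss starts a *trial*. The trial succeeds when $i$ is lost, and fails if a member of $F$ reproduces first. During it, $j$ replaces $i$ at rate $1/d_j$, and $F$ reproduces at rate at most $m$. It therefore succeeds with probability at least $1/((m+1)d_j)$.

During a trial, $\nu(F)$ does not increase and $i$ has an outside neighbour. Hence trials do not overlap, and successful trials give distinct losses of valuable vertices before $\sigma$. In states of the second kind, successful trials start at rate at least $1/(2(m+1)N)$. The expected time in these states is thus at most $2(m+1)JN$. ∎

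Under BD the relevant times are of order $N$, and (13) is then too weak. The next lemma improves it.

**Lemma 6.** *Under BD, for any constant $C'$, the expected number of families with $\sigma=\infty$ that become large by time $C'N$ is $o(N)$.*

*Proof.* Let $P_u$ be the semigroup of the walk that jumps from $j$ to each neighbour $i$ at rate $1/d_i$. Its generator is self-adjoint and nonpositive on $\ell^2(\nu)$. The neutral dynamics give

$$\mathbb E\big[\mathbf 1_{F(t+u)}\mid\text{state at time }t\big]=P_u\mathbf 1_{F(t)}.$$

Put $f_i=d_i/N$ and $Y_F=|F|/N$. In $\ell^2(\nu)$, we have $Y_F=\langle f,\mathbf 1_F\rangle$ and $\|f\|^2=\sum_id_i/N^2\le1$. We claim that

$$Y_F(t+u)=\langle P_uf,\mathbf 1_{F(t)}\rangle+E_F,\qquad \mathbb E\sum_FE_F^2\le\frac{2ue^{2u}}{N}. \tag{14}$$

Indeed, $E_F$ is the increment over $[t,t+u]$ of the martingale formed by the conditional expectations of $Y_F(t+u)$. Each individual reproduces at rate one, so its expected number of descendants after a time at most $u$ is at most $e^u$. One event therefore changes at most two of these martingales, each by at most $e^u/N$. Events occur at rate $N$, and summing the squared jumps gives (14).

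Let $L=\frac14\log N$, $\eta=x/8$ and $\Delta=(P_{L+\eta}-P_L)f$. By the spectral theorem,

$$\|\Delta\|\le\sup_{\lambda\ge0}\eta\lambda e^{-L\lambda}\le\eta/L.$$

Families are disjoint, so the Cauchy–Schwarz inequality gives

$$\sum_{F:\,\nu(F)\le m}\langle\Delta,\mathbf 1_F\rangle^2\le m\|\Delta\|^2.$$

Apply (14) at time $t-L$, with $u=L$ and with $u=L+\eta$. The error terms contribute $O(N^{-1/2}\log N)$. Hence, uniformly in $t\ge L$,

$$\mathbb E\sum_{F:\,\sigma=\infty}\big(Y_F(t+\eta)-Y_F(t)\big)^2=O(L^{-2}). \tag{15}$$

By (13), the families that become large by time $L$ contribute $O(\log N)$. For the others, use the grid of times $L,L+\eta,L+2\eta,\dots$

The number of events in a grid interval is Poisson with mean $xN/8$. Except with exponentially small probability, none of the $O(N)$ intervals meeting $[L,C'N]$ contains more than $xN/4$ events. A family that becomes large in one of them then has $Y_F\ge3x/4$ at the preceding grid time. With $\ell=\lceil\sqrt L\,\rceil$, one of two things follows.

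- It has $Y_F\ge x/2$ at each of the next $\ell$ grid times. At most $2/x$ families have this size at any one time, so there are $O(N/\ell)$ such families.
- One of its next $\ell$ grid increments has absolute value at least $x/(4\ell)$. By (15) and Markov's inequality, the expected number of such families with $\sigma=\infty$ is $O(N\ell^2/L^2)$.

Both quantities are $o(N)$. ∎

*Proof of Theorem 4.* Let $t_1=mC$ for DB and $t_1=mCN$ for BD, with $C$ from Lemma 5. Averaging over $[0,t_1]$ gives a deterministic time $t_0\le t_1$ at which the expected number of exposed families is at most $N/m$.

A family that ever becomes large belongs to at least one of five classes.

1. It has $\sigma<\infty$. The expected number of these is at most $N/m$.
2. It is exposed at $t_0$. The expected number is at most $N/m$.
3. It has more than $m$ members at $t_0$. There are at most $N/m$ of these.
4. It has $\nu(F)<1/m$ at $t_0$ and becomes large later. By optional stopping, the expected number is at most $N/(mx)$.
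5. It has $\sigma=\infty$ and becomes large by time $t_1$. The expected number is $o(N)$, by (13) for DB and by Lemma 6 for BD.

Thus $\Phi(G)\le(3+1/x)/m+o(1)$, uniformly in $G$. Since $m$ is arbitrary, the theorem follows. ∎
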